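# Sharp limits on the accuracy of likelihood-informed subspaces for Gaussian priors and smooth log-concave likelihoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** The likelihood-informed subspace (LIS) method keeps the leading eigenvectors of a posterior-averaged gradient Gram matrix $H_1$. Its squared Hellinger error is known to be bounded by the trace of the discarded part of $H_1$. We ask how far this bound, and the subspace that minimizes it, can be from optimal. We assume a standard Gaussian prior and a convex negative log-likelihood with bounded Hessian.

We first prove a dimension-free converse. Whenever the squared error is small, it is at least the Frobenius norm of the discarded part of $H_1$, up to a logarithm and a factor depending on the Hessian bound. We then compare LIS with the best subspace. If some subspace of rank $r$ has small squared error $\varepsilon$, then for a fixed Hessian bound the LIS of rank $r$ loses a factor of at most order $\sqrt{r\log(1/\varepsilon)}+\log(1/\varepsilon)$, and a rank of order $r^2\log(1/\varepsilon)$ reduces the loss to a constant. Softmax likelihoods show that, when $\varepsilon$ is sufficiently small relative to the rank, neither order can be improved by any deterministic rule that selects a subspace from $H_1$. We also determine the worst-case convergence rate of LIS when the best squared errors decay like $r^{-s}$ with $s>1$, and show that the leading eigenspaces of the prior-averaged Gram matrix have no comparable guarantee.

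## 1. Introduction

A high-dimensional posterior often differs from its prior mainly along a few directions. Once these directions are found, the expensive part of sampling can be confined to them. We consider target densities on $\mathbb R^d$ of the form
$$
\pi(x)=\frac1Z f(x)\mu(x),\qquad f=e^{-V},\qquad Z=\int f\,d\mu ,
$$
where $\mu=\mathcal N(0,I_d)$. Any nondegenerate Gaussian prior takes this form after whitening.

### 1.1. Likelihood-informed subspaces

Gradient-based methods find the informed directions from one of the matrices
$$
H_0=\mathbb E_\mu[\nabla V\nabla V^\top],\qquad H_1=\mathbb E_\pi[\nabla V\nabla V^\top].
$$
Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $H_1$. The LIS of rank $k$, denoted by $U_k$, is the span of $k$ leading eigenvectors of $H_1$, with ties broken arbitrarily. Using $H_0$ instead gives the active subspace of [5].

For a subspace $S$, we write $P_S$ for its orthogonal projector and $P_S^\perp=I-P_S$. The Euclidean, operator, Frobenius and $L^2(\mu)$ norms are $|\cdot|$, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_\mu$. The letters $c,C$ denote positive constants, which are absolute unless a subscript shows a dependence.

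### 1.2. Posterior approximation and its error

Put $g=\sqrt{f/Z}$ and $g_S=\mathbb E_\mu[g\mid P_SX]$. Cui and Tong [6] study the approximate target densities
$$
\varphi_f\propto\mathbb E_\mu[f\mid P_SX]\,\mu,\qquad \varphi_g\propto g_S^2\,\mu .
$$
We measure the quality of $S$ by
$$
\mathcal E(S)=\|g-g_S\|_\mu^2=1-\|g_S\|_\mu^2,\qquad \mathcal E_{KL}(S)=D_{KL}(\pi,\varphi_f).
$$
Both quantities decrease when $S$ is enlarged.

Let $D_H(\pi,\nu)^2=1-\int\sqrt{\pi\nu}$ be the squared Hellinger distance. By the Cauchy–Schwarz inequality, $\varphi_g$ minimizes it over all densities $h(P_Sx)\mu(x)$, and the minimum is $1-\sqrt{1-\mathcal E(S)}$ (see also [13]). Together with [6, Proposition 2.3] and $2D_H^2\le D_{KL}$, this gives
$$
\tfrac12\mathcal E(S)\le D_H(\pi,\varphi_g)^2\le D_H(\pi,\varphi_f)^2\le\mathcal E(S)\le\mathcal E_{KL}(S).\tag{1.1}
$$
Thus $\mathcal E(S)$ is the squared Hellinger error of either approximation, up to a factor of two. Our benchmark is the error of the best subspace,
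$$
\mathcal E_r^*=\min_{\dim S=r}\mathcal E(S).
$$
The minimum exists because rotations act continuously on $L^2(\mu)$.

The Gaussian Poincaré and logarithmic Sobolev inequalities give the bounds of [6] and [19]:
$$
\mathcal E(S)\le\tfrac14\operatorname{tr}(P_S^\perp H_1),\qquad \mathcal E_{KL}(S)\le\tfrac12\operatorname{tr}(P_S^\perp H_1).\tag{1.2}
$$
The LIS minimizes the right-hand sides. This alone does not say how $\mathcal E(U_k)$ compares with $\mathcal E_r^*$.

### 1.3. Related work and main contributions

We make this comparison when $0\preceq\nabla^2V\preceq LI$. For an error level $\varepsilon$, define
$$
\ell=\log(1/\varepsilon),\qquad K_n=\ell+\sqrt{n\ell},\qquad \Psi_n=K_n+\sqrt{LK_n}.\tag{1.3}
$$

1. **A converse to the trace bound.** In Section 2 we show that $\mathcal E(S)\le\varepsilon\le10^{-3}$ implies $\|P_S^\perp H_1P_S^\perp\|_F\le C(\ell+\sqrt{L\ell})\varepsilon$.

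2. **Comparison with the best subspace.** In Section 3 we show that $\mathcal E_r^*\le\varepsilon\le10^{-3}$ implies $\mathcal E(U_k)\le(1+C\frac rk\Psi_k)\varepsilon$ for $k\ge r$. The bound does not involve $d$, $Z$ or an eigenvalue gap.

3. **Matching examples.** In Section 4 we show that no deterministic rule based on $H_1$ improves the order of this bound, apart from capping it at the trivial value $1$. This holds jointly in $r,k,L,\varepsilon$, provided that $L\ge1$, $\varepsilon$ is small, and $\varepsilon^{1-\delta}\le L^2/(2k)$ for a fixed $\delta\in(0,1)$.

4. **Convergence rates.** If $\mathcal E_r^*\le r^{-s}$ for all $r$, then $\mathcal E(U_k)$ decays at least like $k^{-s(2s+1)/(2s+2)}$, up to an explicit power of $\log k$. For $s>1$ and fixed $L\ge1$, both the exponent and the logarithm are sharp in the worst case at each large $k$.

5. **Separation of $H_0$ and $H_1$.** Cui and Tong predict from their upper bounds that $H_1$ gives better subspaces than $H_0$ [6, Remark 2.5]. In Section 5 we show that, for any prescribed rank, the active subspace can have error above $1/5$ while $L=2$ and $\mathcal E(U_1)$ is arbitrarily small.

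For linear Gaussian problems, optimal low-rank approximations are known [17]. For nonlinear problems, Li, Marzouk and Zahm [13] sharpen the Hellinger bound of [6] and extend it to other divergences. Their bounds are upper bounds in terms of the same residual trace.

The closest work is that of Li, Cui, Li, Marzouk and Zahm [12]. They bound the KL error from below using the posterior mean and covariance, and from above by a majorant that is exact for Gaussian targets. They also point out the difficulty of computing lower bounds on the Hellinger error. Chen and van Leeuwen [3] measure the looseness of the KL trace bound on numerical examples. In function approximation, the active subspace is known to be nearly stationary for the ridge approximation error [4], while oscillatory functions can make the Poincaré bound arbitrarily loose [18]. To our knowledge, no approximation factor for LIS relative to the best subspace was known for general smooth log-concave likelihoods.

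The factor $\sqrt n$ in (1.3) has the same origin as the maximal Gaussian perimeter of a convex set in $\mathbb R^n$, which has order $n^{1/4}$ by theorems of Ball [1] and Nazarov [15]. Our converse is a conditional, matrix-valued analogue of Ball's bound for log-concave functions. It uses small Gaussian perturbations, a familiar way of estimating Gaussian perimeter [8]. Our examples are smoothed and symmetrized versions of Nazarov's random polytopes; see also [14]. The reverse logarithmic Sobolev inequality of Eldan and Ledoux [7] also bounds Fisher information by a divergence. It has additive Laplacian and Gaussian-width terms, which need not vanish with the error.

## 2. Lower bounds on the approximation error

We work with the following class of likelihoods.

**Assumption 2.1.** The function $V$ is $C^2$ and $0\preceq\nabla^2V\preceq LI$ on $\mathbb R^d$, for some $L>0$. In this case we write $f\in\mathcal F_L$.

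This covers linear Gaussian models, and logistic and softmax regression. Convexity gives $f(x)\le e^{C_f(1+|x|)}$, so all integrals below are finite.

**Theorem 2.2.** *Suppose $f\in\mathcal F_L$, $0<\varepsilon\le10^{-3}$ and $\mathcal E(S)\le\varepsilon$. Then the following hold.*

1) *The residual matrix satisfies $\|P_S^\perp H_1P_S^\perp\|_F\le C(\ell+\sqrt{L\ell})\,\varepsilon$.*

2) *Every subspace $T\subseteq S^\perp$ with $\dim T\le n$ satisfies $\operatorname{tr}(P_TH_1)\le C\Psi_n\,\varepsilon$.*

*Proof.* See Appendix B. ∎

Claim 1), eigenvalue interlacing and (1.2) place the optimal error between two norms of the spectral tail. If $0<\mathcal E_r^*\le10^{-3}$ and $\ell=\log(1/\mathcal E_r^*)$, then
$$
\frac{c}{\ell+\sqrt{L\ell}}\Big(\sum_{i>r}\lambda_i^2\Big)^{1/2}\le\mathcal E_r^*\le\frac14\sum_{i>r}\lambda_i .\tag{2.1}
$$
So the eigenvalues computed by the LIS method also limit what any other subspace can achieve. Section 4 shows that neither norm can be improved.

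## 3. Accuracy relative to the best subspace

The next lemma reduces the comparison of two subspaces to a trace over a few directions.

**Lemma 3.1.** *Let $f\in\mathcal F_L$ and $\mathcal D\in\{\mathcal E,\mathcal E_{KL}\}$. For subspaces $U,S$, put $T=(U+S)\cap U^\perp$. Then $\dim T\le\dim S$ and*
$$
\mathcal D(U)\le\mathcal D(S)+\tfrac12\operatorname{tr}(P_TH_1).
$$

*Proof.* See Appendix C.1. ∎

We state the comparison for an arbitrary symmetric estimate $\widehat H$ of $H_1$.

**Theorem 3.2.** *Let $f\in\mathcal F_L$, $1\le r\le k\le d$, $0<\varepsilon\le10^{-3}$ and $\mathcal D\in\{\mathcal E,\mathcal E_{KL}\}$. Suppose some $r$-dimensional subspace $S$ has $\mathcal D(S)\le\varepsilon$. If $U$ is spanned by $k$ leading eigenvectors of a symmetric matrix $\widehat H$, then*
$$
\mathcal D(U)\le\Big(1+C\frac rk\Psi_k\Big)\varepsilon+\sqrt r\,\|\widehat H-H_1\|_F .
$$

*Proof.* Put $W=U+S$, $T=W\cap U^\perp$ and $T'=W\cap S^\perp$. Let $p=\dim T\le r$. If $p=0$, then $S\subseteq U$ and the claim is immediate. Otherwise $n=\dim T'=k+p-r$ satisfies $p\le n\le k$ and $p/n\le r/k$.

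The compression of $\widehat H$ to $W=U\oplus T$ is block diagonal, and its $p$ smallest eigenvalues are those of the block on $T$. Their mean is at most the mean of its $n$ smallest eigenvalues. Ky Fan's principle therefore gives
$$
\operatorname{tr}(P_T\widehat H)\le\frac pn\operatorname{tr}(P_{T'}\widehat H).
$$
Replacing $\widehat H$ by $H_1$ on both sides costs at most $(\sqrt p+p/\sqrt n)\|\widehat H-H_1\|_F$. Hence
$$
\operatorname{tr}(P_TH_1)\le\frac rk\operatorname{tr}(P_{T'}H_1)+2\sqrt r\,\|\widehat H-H_1\|_F .
$$
By (1.1), $\mathcal E(S)\le\varepsilon$. Claim 2) of Theorem 2.2 gives $\operatorname{tr}(P_{T'}H_1)\le C\Psi_k\varepsilon$, and Lemma 3.1 completes the proof. ∎

Take $\widehat H=H_1$. At $k=r$ the loss is $O(\Psi_r)$. In the Hellinger distance itself, this is a factor $r^{1/4}$ for fixed $L$, up to powers of $\ell$. For general $k$,
$$
\frac rk\Psi_k\asymp\frac{r\ell}{k}+\frac{r\sqrt\ell}{\sqrt k}+\frac{r\sqrt{L\ell}}{k}+\frac{r\sqrt L\,\ell^{1/4}}{k^{3/4}}.\tag{3.1}
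$$
It follows that $\mathcal E(U_k)\le2\varepsilon$ once $k\ge Ck_*$, where
$$
k_*=r^2\ell+(r^4L^2\ell)^{1/3}.
$$
For the third term of (3.1), we used $k_*\ge(r^2\ell)^{1/4}(r^4L^2\ell)^{1/4}\ge r\sqrt{L\ell}$.

If the optimal error is controlled at every rank, the same estimates give a convergence rate. For $s>0$, put
$$
\tau_k=k^{-s-1/2}\sqrt{\log k}.
$$

**Theorem 3.3.** *Suppose $f\in\mathcal F_L$ and $\mathcal E_r^*\le r^{-s}$ for $1\le r\le d$. Then $\mathcal E(U_k)\le C_{s,L}\,\tau_k^{s/(s+1)}$ for $2\le k\le d$.*

*Proof.* See Appendix C.2. ∎

**Remark 3.4.** Log-concavity of the posterior cannot replace that of the likelihood. In the spirit of the oscillatory example of [18], let
$$
V(x)=\frac{\cos(\omega x_1)}{2\omega^2}+\frac{x_2^2}{8\omega},\qquad\omega\to\infty .
$$
Then $\|\nabla^2V\|\le1/2$, so $\pi$ is strongly log-concave. The matrix $H_1$ is diagonal, with entries asymptotic to $1/(8\omega^2)$ and $1/(16\omega^2)$. The rank-one LIS keeps $x_1$ and has error of order $\omega^{-2}$. Keeping $x_2$ gives error $O(\omega^{-4})$.

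## 4. Sharpness of the error bounds

Our examples use a finite set $\mathcal U\subset\mathbb R^n$ of unit vectors and the likelihood
$$
f(x)=\Big(1+\sum_{u\in\mathcal U}e^{\beta(\langle u,x\rangle-h)}\Big)^{-a},\qquad0<a\le1.\tag{4.1}
$$
This is a tempered likelihood for one observation in a softmax model. We choose $\mathcal U$ so that $f$ is nearly constant while its gradient is large and evenly spread over all directions.

**Proposition 4.1.** *For each $\delta\in(0,1)$ there are $c_\delta>0$ and $\varepsilon_\delta\in(0,10^{-3}]$ with the following property. Let $n\ge1$ be a power of two, $L\ge1$, $0<\varepsilon\le\varepsilon_\delta$ and $\varepsilon^{1-\delta}\le L^2/n$. Then some $f\in\mathcal F_L$ of the form (4.1) satisfies*
$$
\mathcal E(\{0\})\le\varepsilon,\qquad H_1=\lambda I_n,\qquad c_\delta\frac{\Psi_n\varepsilon}{n}\le\lambda\le\frac{L^2}{1+L}.
$$

*Proof.* See Appendix D.1. ∎

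Thus claim 2) of Theorem 2.2 is sharp in this range. The case $n=1$ shows that the factor $\ell+\sqrt{L\ell}$ in claim 1) is sharp for $L\ge1$ and small $\varepsilon$.

Now take $L=1$, $\delta=1/2$ and $\varepsilon=n^{-2}$. The Schatten $p$-norm of $H_1$ is then at least $cn^{1/p-1/2}\varepsilon$, while $\ell=2\log n$. So the Frobenius norm in (2.1) cannot be replaced by a Schatten norm with $p<2$, even at the cost of a power of $\ell$. At the other end of (2.1), weak Gaussian likelihoods attain the order of the trace; see (D.4).

A *selection rule of rank $k$* is a map $\mathcal A$ that assigns a $k$-dimensional subspace of $\mathbb R^d$ to every positive semidefinite $d\times d$ matrix, for all $d\ge k$. The rule may depend on $r$, $L$ and $\varepsilon$.

**Theorem 4.2.** *Let $\delta\in(0,1)$, $L\ge1$, $1\le r\le k$, $0<\varepsilon\le\varepsilon_\delta$ and $\varepsilon^{1-\delta}\le L^2/(2k)$. For every selection rule $\mathcal A$ of rank $k$, there is $f\in\mathcal F_L$ in some dimension $k\le d\le3k$ such that $\mathcal E_r^*\le\varepsilon$ and*
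$$
\mathcal E(\mathcal A(H_1))\ge c_\delta\min\Big\{1,\Big(1+\frac rk\Psi_k\Big)\varepsilon\Big\}.
$$

*Proof.* See Appendix D.2. ∎

Since $\mathcal E\le1$, Theorems 3.2 and 4.2 determine the minimax error over selection rules in this range, up to constants depending on $\delta$. The LIS attains it. Also, if $r\le k\le c'_\delta k_*$ for a small enough $c'_\delta$, then the second or fourth term of (3.1) is large. For small $\varepsilon$ in this range, no rule of such a rank can guarantee error $2\varepsilon$.

**Theorem 4.3.** *Let $s>1$. For every sufficiently large $k$, there is $f\in\mathcal F_1$ in some dimension $k<d\le3k$ such that $\mathcal E_j^*\le j^{-s}$ for $1\le j\le d$, while every choice of $U_k$ satisfies $\mathcal E(U_k)\ge c_s\,\tau_k^{s/(s+1)}$.*

*Proof.* See Appendix D.3. ∎

Table 1 collects the matching bounds.

**Table 1.** Worst-case orders over $\mathcal F_L$ with $L\ge1$. The lower bounds in the first three rows require small $\varepsilon$, in the ranges stated above.

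| quantity | order | upper bound | example |
|---|---|---|---|
| residual trace in codimension $n$, given error at most $\varepsilon$ | $\Psi_n\varepsilon$ | Theorem 2.2 | Proposition 4.1 |
| $\mathcal E(U_k)$, given $\mathcal E_r^*\le\varepsilon$ | $\min\{1,(1+\frac rk\Psi_k)\varepsilon\}$ | Theorem 3.2 | Theorem 4.2 |
| rank that guarantees error $2\varepsilon$ | $r^2\ell+(r^4L^2\ell)^{1/3}$ | Theorem 3.2 | Theorem 4.2 |
| $\mathcal E(U_k)$, given $\mathcal E_j^*\le j^{-s}$ for all $j$ (fixed $s>1$ and $L$) | $\tau_k^{s/(s+1)}$ | Theorem 3.3 | Theorem 4.3 |

## 5. Subspaces from the prior-averaged Gram matrix

Theorem 3.2 has no counterpart for the leading eigenspaces of $H_0$, however much the rank is increased.

**Proposition 5.1.** *For every $k\ge1$ and $\varepsilon>0$, there is $f\in\mathcal F_2$ on $\mathbb R^{k+2}$ such that $\mathcal E(U_1)\le\varepsilon$, while every span $U$ of $k$ leading eigenvectors of $H_0$ has $\mathcal E(U)>1/5$.*

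*Proof.* See Appendix E. ∎

In this example the posterior lies far from the prior. The gradient points in slightly different directions in the two regions, and the large displacement turns this small angle into an error of order one.

## 6. Conclusion

For a Gaussian prior and a smooth log-concave likelihood, a small approximation error is controlled from both sides by the residual of $H_1$. The gap between the Frobenius norm and the trace leads to a loss for LIS that grows with the rank but not with the ambient dimension. In the range of Theorem 4.2, no other selection rule based on $H_1$ reduces the order of this loss.

Several questions remain. We do not claim that $\Psi_n$ is sharp outside the range of Proposition 4.1. Theorem 4.2 does not restrict methods that use information beyond $H_1$. Our upper bounds use the Gaussian prior, and we do not know how far they extend to the Poincaré priors of [6].

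## Appendix A. Useful lemmas

We use four standard results.

- **(F1) Prékopa's theorem [16].** If $F(x,t)$ is log-concave, then so is $t\mapsto\int F(x,t)\,dx$.
- **(F2) The Brascamp–Lieb inequality [2].** If $f\in\mathcal F_L$ and $F$ is Lipschitz, then $\operatorname{var}_\pi F\le\mathbb E_\pi\langle\nabla F,(I+\nabla^2V)^{-1}\nabla F\rangle$.
- **(F3) The Laurent–Massart inequality [10, Lemma 1].** For independent standard Gaussians $\xi_i$, nonnegative $a_i$ not all zero, and $t>0$,
$$
\mathbb P\Big(\sum_ia_i(\xi_i^2-1)\ge2\big(t\textstyle\sum_ia_i^2\big)^{1/2}+2t\max_ia_i\Big)\le e^{-t}.
$$
- **(F4) Concentration on the sphere [11].** If $w$ is uniform on the unit sphere of $\mathbb R^n$ with $n\ge4$, and $F$ is $2$-Lipschitz with mean zero, then $\mathbb Ee^{tF(w)}\le e^{4t^2/n}$ for all real $t$.

**Lemma A.1.** *Let $\ell\ge1$, and let $A\succeq0$ be nonzero with $\sqrt\ell\,\|A\|_F+\ell\|A\|\le1$. Let $Y,\xi$ be independent standard Gaussian vectors. Every measurable $\psi$ with values in $[0,1]$ satisfies*
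$$
\mathbb E\psi(Y+A^{1/2}\xi)\le4\,\mathbb E\psi(Y)+e^{-\ell}.
$$

*Proof.* Let $a_i$ be the eigenvalues of $A$. Under $\mathcal N(0,I+A)$, the logarithm of the density ratio of $\mathcal N(0,I+A)$ to $\mathcal N(0,I)$ is distributed as
$$
\frac12\sum_i\big(a_i\xi_i^2-\log(1+a_i)\big)\le\frac12\sum_ia_i(\xi_i^2-1)+\frac14\|A\|_F^2 .
$$
By (F3), this is at most $5/4<\log4$ outside an event of probability $e^{-\ell}$. Split the expectation according to whether the density ratio exceeds $4$. ∎

## Appendix B. Proofs in Section 2

Let $A\succeq0$ be nonzero, with range in $S^\perp$ and $\sqrt\ell\,\|A\|_F+\ell\|A\|\le1$. We will prove
$$
\operatorname{tr}(AH_1)\le C\big(1+\sqrt{L\|A\|}\big)\varepsilon .\tag{B.1}
$$
Claim 1) of Theorem 2.2 follows by taking $A=R/(2\ell\|R\|_F)$ with $R=P_S^\perp H_1P_S^\perp$. Claim 2) follows by taking $A=P_T/K_n$. The cases $R=0$ and $T=\{0\}$ are trivial.

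For $t\ge0$, define
$$
V_t(x)=\max_{|w|\le1}V(x+tA^{1/2}w),\qquad\Delta=V_1-V,\qquad G=|A^{1/2}\nabla V| .
$$
Then $\operatorname{tr}(AH_1)=\mathbb E_\pi G^2$. The function $V_t(x)$ is jointly convex in $(x,t)$. Convexity of $V$ also gives $V_t-V\ge tG$, and in particular $G\le\Delta$.

**Step 1: a truncated second moment.** Put $\tilde g=Z^{-1/2}e^{-V_1/2}=ge^{-\Delta/2}$. Fix $x$, and let $w_*$ maximize the convex function $F(w)=V(x+A^{1/2}w)$ over the unit ball. Then $F\ge V_1(x)$ on the set
$$
\{w:\langle\nabla F(w_*),w-w_*\rangle\ge0\}.
$$
Since $|w_*|\le1$, this set has standard Gaussian measure at least $\mathbb P(\mathcal N(0,1)\ge1)>1/7$. For a standard Gaussian vector $\xi$, it follows that
$$
(g_S(x)-\tilde g(x))_+^2\le7\,\mathbb E_\xi\big(g_S(x)-g(x+A^{1/2}\xi)\big)_+^2 .
$$

Write $x=z+y$ with $z\in S$ and $y\in S^\perp$. For each $z$, apply Lemma A.1 on $S^\perp$ to $\psi(y)=(1-g(z+y)/g_S(z))_+^2$. Multiplying by $g_S(z)^2$ and integrating over $z$ gives
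$$
\|(g_S-\tilde g)_+\|_\mu^2\le7\big(4\mathcal E(S)+\varepsilon\|g_S\|_\mu^2\big)\le35\varepsilon .
$$
Because $0\le g-\tilde g\le|g-g_S|+(g_S-\tilde g)_+$, we obtain
$$
\mathbb E_\pi(1-e^{-\Delta/2})^2=\|g-\tilde g\|_\mu^2\le(1+\sqrt{35})^2\varepsilon\le49\varepsilon .
$$
Finally, $(1-e^{-\Delta/2})^2\ge\frac17\min(1,\Delta^2)$. Thus
$$
\mathbb E_\pi\min(1,\Delta^2)\le p:=343\varepsilon<\tfrac12 .\tag{B.2}
$$

**Step 2: the first moment of large gradients.** Let
$$
M(t)=\mathbb E_\pi e^{-(V_t-V-t)_+}=\frac1Z\int e^{-\max(V,\,V_t-t)}\,d\mu .
$$
By (F1), $M$ is log-concave on $[0,\infty)$. We have $M(0)=1$, and (B.2) gives $M(1)\ge\pi(\Delta\le1)\ge1-p$. Hence $M(t)\ge(1-p)^t\ge1-2pt$ for $0\le t\le1$.

Since $(V_t-V-t)_+\ge t(G-1)_+$, this implies $\mathbb E_\pi[1-e^{-t(G-1)_+}]\le2pt$. Divide by $t$ and let $t\downarrow0$. Fatou's lemma yields
$$
\mathbb E_\pi(G-1)_+\le2p .\tag{B.3}
$$

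**Step 3: the second moment of large gradients.** Put $b=\sqrt{L\|A\|}$ and $\Omega=\{G>1+b\}$. Then $\pi(\Omega)\le1/2$ by (B.2), and $\pi(\Omega)\le2p/b$ by (B.3).

The function $J=(G-1-b)_+$ is Lipschitz. Its gradient vanishes almost everywhere outside $\Omega$. On $\Omega$, it equals $\nabla^2V\,A^{1/2}\theta$ for the unit vector $\theta=A^{1/2}\nabla V/G$. Since $\nabla^2V(I+\nabla^2V)^{-1}\nabla^2V\preceq LI$, (F2) gives $\operatorname{var}_\pi J\le b^2\pi(\Omega)$.

The Cauchy–Schwarz inequality gives $(\mathbb E_\pi J)^2\le\pi(\Omega)\mathbb E_\pi J^2\le\frac12\mathbb E_\pi J^2$. Therefore
$$
\mathbb E_\pi J^2\le2b^2\pi(\Omega)\le4bp .
$$
To finish, note that $G=\min(G,1+b)+J$ and
$$
\min(G,1+b)^2\le\min(G^2,1)+(2+b)(G-1)_+ .
$$
Combining the three steps,
$$
\mathbb E_\pi G^2\le2\big(p+2(2+b)p+4bp\big)=(10+12b)p .
$$
This proves (B.1). ∎

## Appendix C. Proofs in Section 3

### C.1. Proof of Lemma 3.1

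Let $W=U+S=U\oplus T$. Then $\dim T\le\dim S$ and $T^\perp=U\oplus W^\perp$. It suffices to show
$$
\mathcal D(U)\le\mathcal D(W)+\mathcal D(T^\perp),
$$
because $\mathcal D(W)\le\mathcal D(S)$, and $\mathcal D(T^\perp)\le\frac12\operatorname{tr}(P_TH_1)$ by (1.2).

Under $\mu$, the components in $U$, $T$ and $W^\perp$ are independent. Hence $g_W-g_U=\mathbb E_\mu[g-g_{T^\perp}\mid P_WX]$, and
$$
\mathcal E(U)-\mathcal E(W)=\|g_W-g_U\|_\mu^2\le\mathcal E(T^\perp).
$$

For the KL error, denote marginals of $\pi$ and $\mu$ by subscripts. The chain rule and the data processing inequality for $P_W$ give
$$
\mathcal E_{KL}(U)-\mathcal E_{KL}(W)=D_{KL}(\pi_W,\pi_U\otimes\mu_T)\le D_{KL}(\pi,\pi_{T^\perp}\otimes\mu_T)=\mathcal E_{KL}(T^\perp).\qquad∎
$$

### C.2. Proof of Theorem 3.3

Put $j=\lfloor k/2\rfloor$. Since $\mathcal E\le1$ and $\mathcal E(U_d)=0$, we may assume $j^{-s}\le10^{-3}$, $\tau_k\le1$ and $k<d$.

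Let $S$ attain $\mathcal E_j^*$. The intersection $U_{k+1}\cap S^\perp$ has dimension at least $k+1-j$, so it contains a $j$-dimensional subspace. Apply claim 2) of Theorem 2.2 to that subspace with $\varepsilon=j^{-s}$. This gives $j\lambda_{k+1}\le C_{s,L}\,j^{-s}\sqrt{j\log j}$, and hence $\lambda_{k+1}\le C_{s,L}\tau_k$.

Next apply Lemma 3.1 to $U_k$ and an optimal subspace of any rank $r\le d$. The resulting $T$ is orthogonal to $U_k$, so
$$
\mathcal E(U_k)\le\mathcal E_r^*+\tfrac12r\lambda_{k+1}.
$$
Choose $r=\min\{d,\lceil\tau_k^{-1/(s+1)}\rceil\}$ and recall that $\mathcal E_d^*=0$. Both terms are then at most $C_{s,L}\tau_k^{s/(s+1)}$. ∎

## Appendix D. Proofs in Section 4

### D.1. Proof of Proposition 4.1

Put $\eta=\sqrt\delta/50$, and let $\gamma$ be the standard normal density on $\mathbb R$. Throughout, $\varepsilon_\delta$ is taken small enough in terms of $\delta$ alone.

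**Step 1: the directions.** Index the $n=2^m$ coordinates by $\mathbb F_2^m$. Let $\mathcal G$ be the real Pauli group, which consists of the $2n^2$ orthogonal maps
$$
(Qx)_i=\pm(-1)^{\alpha\cdot i}x_{i+\alpha'},\qquad\alpha,\alpha'\in\mathbb F_2^m .
$$
Every element other than $\pm I$ has trace zero. A matrix that commutes with all the sign changes is diagonal. If it also commutes with all the shifts, it is a multiple of $I$.

We construct a $\mathcal G$-invariant set $\mathcal U$ of $N$ unit vectors such that, with $\Lambda=\ell+\log N$,
$$
\frac\eta2K_n\le\Lambda\le K_n,\qquad\max_{v\ne\pm u}|\langle u,v\rangle|\le\frac14,\qquad\frac1{N^2}\sum_u\sum_{v\ne\pm u}e^{6\Lambda|\langle u,v\rangle|}\le8\varepsilon^{-\delta/4}.\tag{D.1}
$$

If $\ell>\eta^2n$, take $\mathcal U=\{\pm e_1,\dots,\pm e_n\}$. The first condition follows from $K_n\le2\ell/\eta$ and $\log(2n)\le\sqrt{n\ell}$. The other two are immediate.

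Suppose now that $\ell\le\eta^2n$. Put $N_0=\lfloor e^{\eta\sqrt{n\ell}}/(2n^2)\rfloor$, which is positive once $\eta\sqrt\ell\ge3$, and let $N=2n^2N_0$. Then
$$
\eta\sqrt{n\ell}-\log2\le\log N\le\eta\sqrt{n\ell}.
$$
This gives the first condition, as well as $\Lambda\le2\eta\sqrt{n\ell}$ and $\log N\le\eta^2n$.

Draw $w_1,\dots,w_{N_0}$ independently and uniformly from the unit sphere, and consider the $N$ vectors $Qw_i$ with $Q\in\mathcal G$. Let $\rho=\langle Qw_i,Q'w_j\rangle$, where $(Q',j)\ne(\pm Q,i)$. If $i=j$, then $\rho$ is a $2$-Lipschitz function of $w_i$ with mean $\operatorname{tr}(Q^\top Q')/n=0$. If $i\ne j$, then conditionally on $w_j$ it is a $1$-Lipschitz function of $w_i$ with mean zero. In both cases (F4) gives
$$
\mathbb P(|\rho|>1/4)\le2e^{-n/256},\qquad\mathbb Ee^{6\Lambda|\rho|}\le2e^{144\Lambda^2/n}\le2e^{576\eta^2\ell}\le2\varepsilon^{-\delta/4}.
$$
Since $n\ge2500\ell$, the probability that some $|\rho|$ exceeds $1/4$ is at most $2e^{2\eta^2n-n/256}<1/2$. By Markov's inequality, the third condition fails with probability at most $1/4$. Choose a realization for which neither failure occurs. Its $N$ vectors are distinct, and they form the required set.

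**Step 2: the parameters.** For $h\ge1$, set
$$
\beta=\max(2h,\sqrt L),\qquad a=\frac L{\beta^2}\in\Big[\frac1{4h^2},1\Big],\qquad q=\frac{N\gamma(h)}h .
$$
The product $a^2q$ is continuous in $h$, is at least $\gamma(1)/16$ at $h=1$, and tends to zero. Choose $h$ so that
$$
a^2q=\varepsilon/800 .
$$
Taking logarithms gives $|h^2/2-\Lambda|\le6+5\log h$. Since $\Lambda\ge\ell$ is large,
$$
\Lambda\le h^2\le3\Lambda .\tag{D.2}
$$
Therefore $1/a\le\max(1,12K_n/L)\le24\ell\max(1,\sqrt n/L)$. The hypothesis $n/L^2\le\varepsilon^{\delta-1}$ now gives
$$
q\le\ell^2\varepsilon^\delta\le\varepsilon^{\delta/2}.\tag{D.3}
$$

Write $\sigma_u=e^{\beta(\langle u,x\rangle-h)}$, $\Sigma=\sum_u\sigma_u$ and $V=a\log(1+\Sigma)$. The Hessian of $V$ is $a\beta^2=L$ times the covariance of a random vector with values in $\mathcal U\cup\{0\}$. Hence $f\in\mathcal F_L$.

Because $V$ is $\mathcal G$-invariant, $H_1$ commutes with $\mathcal G$, so $H_1=\lambda I$. Because $V$ is even, $\lambda=\operatorname{var}_\pi(\partial_1V)$. By (F2), $\lambda\le L^2/(1+L)$.

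**Step 3: the error is small.** Let $\omega(t)=\min(e^{2ht},e^{ht/2})$. We claim that
$$
\min(1,V)^2\le64a^2\sum_u\omega(\langle u,x\rangle-h).
$$
If $a=1$, this follows from $\min(1,V)^2\le\sum_u\min(1,\sigma_u)$ and $\beta\ge2h$. If $a<1$, then $\beta=2h$. In that case it follows from $\log^2(1+t)\le64\min(t,t^{1/4})$ and the subadditivity of $t\mapsto\min(t,t^{1/4})$.

Since $\gamma(h+t)\le\gamma(h)e^{-ht}$ and $\int_{\mathbb R}\omega(t)e^{-ht}dt=3/h$, we obtain
$$
\mathbb E_\mu(1-f)^2\le\mathbb E_\mu\min(1,V)^2\le192a^2q\le\varepsilon/4 .
$$
In particular $1/2\le Z\le1$. By (1.1),
$$
\mathcal E(\{0\})\le D_{KL}(\pi,\mu)\le\operatorname{var}_\mu(f)/Z^2\le\varepsilon .
$$

**Step 4: the gradient is large.** Let $X\sim\mu$, and define the slabs $B_u=\{h\le\langle u,x\rangle\le h+1/\beta\}$. They have a common measure, which is at least $\gamma(h+1/\beta)/\beta\ge\gamma(h)/(2\beta)$.

Fix $v\ne\pm u$, put $\rho=\langle u,v\rangle$, and condition on $\langle u,X\rangle=t\in[h,h+1/\beta]$. Then $\langle v,X\rangle\sim\mathcal N(\rho t,1-\rho^2)$. Since $|\rho|\le1/4$ and $t\le2h$, the number $h'=h-\rho t$ lies in $[h/2,3h/2]$. The conditional density of $\langle v,X\rangle$ at $h+y$ is at most
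$$
\sqrt{16/15}\;\gamma(h'+y)\le\sqrt{16/15}\;\gamma(h)\,e^{2h^2|\rho|}e^{-h'y}.
$$
Moreover,
$$
\int_{\mathbb R}\min(1,e^{\beta y})e^{-h'y}dy=\frac1{\beta-h'}+\frac1{h'}\le\frac4h .
$$
Using (D.2), we conclude that
$$
\mathbb E_\mu[\min(1,\sigma_v)\mid B_u]\le\frac{5q}Ne^{6\Lambda|\rho|}.
$$

Let $B_u'$ be the part of $B_u$ on which $\sum_{v\ne\pm u}\min(1,\sigma_v)\le1/4$. Markov's inequality, (D.1) and (D.3) give
$$
\frac1N\sum_u\frac{\mu(B_u\setminus B_u')}{\mu(B_u)}\le160\,q\,\varepsilon^{-\delta/4}\le160\,\varepsilon^{\delta/4}\le\frac12 .
$$
Thus $\sum_u\mu(B_u')\ge N\gamma(h)/(4\beta)=qh/(4\beta)$.

On $B_u'$ we have $1\le\sigma_u\le e$ and $\sigma_{-u}\le e^{-2\beta h}\le e^{-4}$, so $\sum_{v\ne u}\sigma_v\le1/2$. The sets $B_u'$ are therefore disjoint. On each of them,
$$
1+\Sigma\le5,\qquad f\ge\frac15,\qquad|\nabla V|=\frac{a\beta\,|\sum_v\sigma_vv|}{1+\Sigma}\ge\frac{a\beta}{10}.
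$$
Since $Z\le1$, it follows that
$$
n\lambda=\mathbb E_\pi|\nabla V|^2\ge\frac15\cdot\frac{a^2\beta^2}{100}\cdot\frac{qh}{4\beta}=c\,\varepsilon\,h\beta .
$$
By (D.1) and (D.2), $h\beta=\max(2h^2,h\sqrt L)\ge\frac12(\Lambda+\sqrt{L\Lambda})\ge\frac\eta4\Psi_n$. ∎

### D.2. Proof of Theorem 4.2

We first record a Gaussian calculation. For $V(z)=\theta|z|^2/2$, the Gram matrix is $\lambda'I$ with $\lambda'=\theta^2/(1+\theta)$. In one dimension, $(\mathbb E_\mu g)^4=(1+\theta)/(1+\theta/2)^2=(1+\lambda'/4)^{-1}$. Hence every subspace of codimension $j$ has error
$$
e_j(\lambda')=1-(1+\lambda'/4)^{-j/2},\qquad c\min(1,j\lambda')\le e_j(\lambda')\le j\lambda'/8 .\tag{D.4}
$$

Let $n$ be the power of two in $[k,2k)$. Let $e^{-V^{(0)}}$ and $\lambda$ be given by Proposition 4.1. For $0<\lambda'\le\lambda$, choose $\theta>0$ with $\theta^2/(1+\theta)=\lambda'$, and set
$$
V(y,z)=V^{(0)}(y)+\tfrac12\theta|z|^2,\qquad(y,z)\in\mathbb R^n\times\mathbb R^r .\tag{D.5}
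$$
Since $\lambda\le L^2/(1+L)$, we have $\theta\le L$, so $f\in\mathcal F_L$. The posterior is a product, and $H_1=\lambda I_n\oplus\lambda'I_r$. The $z$-space has error at most $\varepsilon$, so $\mathcal E_r^*\le\varepsilon$. The $y$-space has error $e_r(\lambda')$, and each of its subspaces has at least this error.

Take $\lambda'=\lambda$, so that $H_1=\lambda I_{n+r}$. Rotating $V$ changes neither this matrix nor $\mathcal E_r^*$. Since $n\ge k$, we can rotate so that the $y$-space contains $\mathcal A(\lambda I_{n+r})$. For the rotated likelihood,
$$
\mathcal E(\mathcal A(H_1))\ge e_r(\lambda)\ge c_\delta\min\Big\{1,\frac rk\Psi_k\varepsilon\Big\}.
$$

For a second example, take the Gaussian likelihood on $\mathbb R^{2k}$ with $e_{2k}(\lambda')=\varepsilon$. Here $\lambda'\le4\varepsilon/(1-\varepsilon)\le1/2$, so $\theta\le1\le L$. We have $\mathcal E_r^*\le\varepsilon$, and every $k$-dimensional subspace has error $1-\sqrt{1-\varepsilon}\ge\varepsilon/2$. Whichever example gives the larger error proves the theorem. ∎

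### D.3. Proof of Theorem 4.3

Let $n$ be the power of two in $[k,2k)$. Apply Proposition 4.1 with $L=1$, $\varepsilon=\frac12(3k)^{-s}$ and $\delta=1-1/s$. Its hypotheses hold for large $k$, because $\varepsilon^{1-\delta}\le1/(3k)\le1/n$. It gives $\lambda\ge2c_s\tau_k$ for some $c_s>0$.

Use (D.5) with
$$
\lambda'=c_s\tau_k,\qquad r=\lfloor(\lambda')^{-1/(s+1)}\rfloor .
$$
For large $k$ we have $1\le r\le k$, so $k<d\le3k$. Also $r\lambda'\le r^{-s}\le1$.

For $j\ge r$, we have $\mathcal E_j^*\le\varepsilon\le j^{-s}$. For $j<r$, the product structure and (D.4) give
$$
\mathcal E_j^*\le\mathcal E(\{0\})\le\varepsilon+r\lambda'/8\le r^{-s}\le j^{-s}.
$$

Since $\lambda'<\lambda$ and $k\le n$, every choice of $U_k$ lies in the $y$-space. Hence
$$
\mathcal E(U_k)\ge c\,r\lambda'\ge\tfrac c2(\lambda')^{s/(s+1)}.\qquad∎
$$

## Appendix E. Proofs in Section 5

Write $x=(x_1,x_2,w)\in\mathbb R^2\times\mathbb R^k$. Let $\psi(t)=\log(1+e^t)$. For a large parameter $m$, set
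$$
V(x)=-mx_1+\psi(\zeta(x)),\qquad\zeta(x)=\frac m2-x_1-x_2+\sqrt{1+|w|^2}.
$$
We have $0\le\psi'\le1$, $0\le\psi''\le1/4$, $|\nabla\zeta|^2\le3$ and $0\preceq\nabla^2\zeta\preceq I$. Thus $f\in\mathcal F_2$.

The posterior is proportional to $e^{-\psi(\zeta)}\mathcal N(me_1,I)$. After translation by $me_1$, the factor $e^{-\psi(\zeta)}\le1$ tends pointwise to $1$ as $m\to\infty$. So the Hellinger distance between $\pi$ and $\mathcal N(me_1,I)$ tends to zero. The quantity $\sqrt{\mathcal E(S)}$ is $1$-Lipschitz in $g\in L^2(\mu)$. Computing it for the shifted Gaussian therefore gives, uniformly in $S$,
$$
\mathcal E(S)=1-\exp\big(-m^2|P_S^\perp e_1|^2/4\big)+o(1).\tag{E.1}
$$
In particular $\mathcal E_1^*\to0$, and then $\mathcal E(U_1)\to0$ by Theorem 3.2.

Under the prior, $\mathbb E_\mu[1-\psi'(\zeta)]\le\mathbb E_\mu e^{-\zeta}\le e^{1-m/2}$. The gradient is
$$
\nabla V=\Big(-m-\psi'(\zeta),\;-\psi'(\zeta),\;\frac{\psi'(\zeta)\,w}{\sqrt{1+|w|^2}}\Big).
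$$
By orthogonal symmetry in $w$, we have $H_0=B_m\oplus b_mI_k$, where
$$
B_m=vv^\top+O(me^{-m/2}),\qquad v=(m+1,1)^\top,\qquad b_m\to\mathbb E_\mu\frac{w_1^2}{1+|w|^2}>0 .
$$
For large $m$, the smallest eigenvalue of $H_0$ is thus simple, with unit eigenvector
$$
\nu=\frac{(1,-(m+1),0)}{|v|}+O(e^{-m/2}).
$$
Every span $U$ of $k$ leading eigenvectors is orthogonal to $\nu$. Hence $m|P_U^\perp e_1|\ge m|\nu_1|\to1$. By (E.1), $\mathcal E(U)\ge1-e^{-1/4}-o(1)$, which exceeds $1/5$ for large $m$. This proves Proposition 5.1. ∎
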